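# A SHORT PROOF OF THE ORACLE INEQUALITY FOR DISTANCE-PROFILE CHANGE-POINT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-profile change-point detection segments a sequence of random objects by penalized least squares, in a norm built from the sample itself. Its oracle inequality was originally proved by two separate arguments, one for each weighting scheme. We give a single short proof for both schemes, with the same constants and the same uniformity over data-dependent penalties. The main observation is that each weight measure is dominated by a sum of measures that depend on at most five observations each. Hoeffding's lemma for scalar variables is then the only concentration tool required. The proof also shows that the smaller penalty of the first scheme suffices for the second, at an additive cost of order $(\log n)/n$.

## 1 INTRODUCTION

Networks, distributions and other random objects are often accessible only through their pairwise distances. The distance profiles of Dubey et al. (2024) describe the law of such an object by the probabilities of metric balls, and Dubey & Zheng (2026) use them to test for a change point. Anonymous (2026) estimates multiple change points by penalized least squares on these profiles, a procedure called DPDCP. The main result of that paper, its Theorem 3, is a non-asymptotic oracle inequality.

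Inequalities of this kind come from model selection theory (Birgé & Massart, 2001). Lebarbier (2005) obtained one for changes in a Gaussian mean, and Arlot et al. (2019, Theorem 2) obtained one for a fixed bounded kernel. These results do not cover DPDCP, whose norm depends on the observations being segmented.

The only earlier proof we know is that of Anonymous (2026, Appendix A.1.1). For the first weighting scheme, (H1), it conditions on two observations and bounds a noncentral Gaussian integral by a case analysis. For the second, (H2), the range of integration depends on the whole sample, and the proof passes to a supremum over all radii. That supremum is controlled by symmetrization, the reflection principle, moment identities for the maximum of a random walk, and a martingale argument. Each scheme then needs its own sum over models.

In this paper, we replace these arguments by two elementary steps.

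1. Each observation on which we condition is put in a block of its own. All remaining block sums are centered, which removes the noncentral integral and the case analysis.
2. The range of radii in (H2) is cut at $d(X_1,X_2)$. Each piece then belongs to a list of $\binom n2$ intervals, each determined by at most four observations. Summing over the list removes the supremum, at a logarithmic cost that the stated penalty already covers.

Setting aside the few observations that determine a random object, and paying for their choice, is the sample compression principle of Littlestone & Warmuth (1986); see Laviolette & Marchand (2007) for a version with mixtures. The Gaussian linearization of a square is standard (see Hsu et al., 2012). From Anonymous (2026) we keep the outer structure of the argument: conditioning, Jensen's inequality, a weighted union bound over pairs of segmentations, and the final least squares comparison. All of these steps are carried out in full below.

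## 2 METHODOLOGY

We recall the DPDCP criterion. Let $X_1,\dots,X_n$ take values in a metric space $(\Omega,d)$, and put
$$D_{ij}=d(X_i,X_j),\qquad Y_i(w,t)=\mathbb I\{d(w,X_i)\le t\},\qquad (w,t)\in\Omega\times[0,\infty).$$
A *configuration* is a set $T\subseteq\{1,\dots,n-1\}$ of change points. Cutting $\{1,\dots,n\}$ after each element of $T$ gives a collection $\mathcal J(T)$ of $|T|+1$ segments. The loss of $T$ is
$$L_n(T)=\frac1n\sum_{J\in\mathcal J(T)}\sum_{i\in J}\int\Big(Y_i-\frac1{|J|}\sum_{j\in J}Y_j\Big)^2\,dH,$$
where $H$ is a random probability measure on $\Omega\times[0,\infty)$.

For $a,b\ge0$ in either order, let $U[a,b]$ be the law of $(1-s)a+sb$ with $s$ uniform on $[0,1]$. The two choices of $H$ are as follows.

**(H1)** $\displaystyle\int f\,dH=\frac1{n^2}\sum_{m,r=1}^n f(X_m,D_{mr})$.

**(H2)** $\displaystyle\int f\,dH=\frac1n\sum_{m=1}^n\int f(X_m,t)\,U[t_{\min},t_{\max}](dt)$, where $t_{\min}=\min_{i<j}D_{ij}$ and $t_{\max}=\max_{i<j}D_{ij}$.

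Anonymous (2026) defines (H2) only when $t_{\max}>t_{\min}$. The formula above agrees with that definition and also covers equality, so we need no restriction on the sample.

Given a nonempty collection $\mathcal P$ of configurations and a penalty $\mathfrak p:\mathcal P\to\mathbb R$, the estimator $\widehat T$ is any minimizer of $L_n+\mathfrak p$ over $\mathcal P$. The penalty may depend on the data. In particular, it may be the effective penalty in equation (7) of Anonymous (2026).

## 3 THEORETICAL ANALYSIS

### 3.1 Hilbert Space Formulation

**Assumption 1** *The space $(\Omega,d)$ is separable, $n\ge2$, and $X_1,\dots,X_n$ are independent Borel random elements.*

**Remark 1** *The original assumption also requires identical laws within the true segments, which the proof does not use. Separability makes $(w,t,x)\mapsto\mathbb I\{d(w,x)\le t\}$ jointly measurable. By Fubini's theorem, the profiles and integrals below are measurable as well.*

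For deterministic $(w,t)$, let $\mu_i^\star(w,t)=\mathbb P\{d(w,X_i)\le t\}$, and set $\varepsilon_i=Y_i-\mu_i^\star$. For each realized sample, we regard $Y$, $\mu^\star$ and $\varepsilon$ as elements of $L^2(H)^n$, with inner product $\langle u,v\rangle=\sum_i\int u_iv_i\,dH$.

Let $\Pi_T$ average the coordinates within each segment of $T$. This is the orthogonal projection onto the vectors that are constant on those segments. The fitted profiles, the loss and the risk are
$$\widehat\mu_T=\Pi_TY,\qquad L_n(T)=\frac1n\|Y-\widehat\mu_T\|^2,\qquad \mathcal R(u)=\frac1n\|u-\mu^\star\|^2 .$$

### 3.2 Oracle Inequality

Put
$$\gamma_1=\sqrt5+e^{8/5},\qquad \gamma_2=\frac2{\sqrt3}\,e^{10/3}+\sqrt[4]{\frac43}\;e^{23/12},$$
and define the complexities
$$\mathfrak c_1(T)=\frac58\log\left\{\gamma_1^{|T|+1}\binom{n-1}{|T|}\right\},\qquad
\mathfrak c_2(T)=2\log\left\{\gamma_2^{|T|+1}\binom{n-1}{|T|}\right\}.\tag{1}$$
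Let $(\mathfrak a,\mathfrak c)=(5/8,\mathfrak c_1)$ under (H1) and $(\mathfrak a,\mathfrak c)=(2,\mathfrak c_2)$ under (H2). These are exactly the original constants.

**Theorem 1** (Anonymous, 2026, Theorem 3) *Let Assumption 1 hold, choose (H1) or (H2), and let $y>0$. There is an event of probability at least $1-e^{-y}$ on which, simultaneously for all $\mathcal P$, all $\mathfrak p$ and all minimizers $\widehat T$,*
$$\mathcal R(\widehat\mu_{\widehat T})\le\min_{T\in\mathcal P}\left\{3\mathcal R(\widehat\mu_T)+\frac32\mathfrak p(T)+\frac{6\mathfrak c(T)}n\right\}+\frac32\mathfrak b+\frac{6\mathfrak ay}n,\tag{2}$$
*where $\mathfrak b=\max_{T\in\mathcal P}\{4\mathfrak c(T)/n-\mathfrak p(T)\}_+$. If $\mathfrak p\ge4\mathfrak c/n$ on $\mathcal P$, then on the same event*
$$\mathcal R(\widehat\mu_{\widehat T})\le3\min_{T\in\mathcal P}\{\mathcal R(\widehat\mu_T)+\mathfrak p(T)\}+\frac{6\mathfrak ay}n.\tag{3}$$

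Treating the two schemes together gives one further conclusion.

**Corollary 1** *Under (H2), on the event constructed for Theorem 1, every penalty with $\mathfrak p\ge4\mathfrak c_1/n$ on $\mathcal P$ satisfies*
$$\mathcal R(\widehat\mu_{\widehat T})\le3\min_{T\in\mathcal P}\{\mathcal R(\widehat\mu_T)+\mathfrak p(T)\}+\frac{15y+30\log n+72}{4n}.$$

**Remark 2** *Under (H2), the condition for (3) asks for the coefficients $8$ and about $29.45$ in front of $\log\binom{n-1}{|T|}$ and $|T|+1$ in $n\mathfrak p(T)$. Corollary 1 lowers them to $5/2$ and about $4.93$, in exchange for a logarithmic term in the remainder. Both results are proved in Appendix A.*

## 4 CONCLUSION

The oracle inequality for DPDCP follows, for both weighting schemes, from one scalar exponential moment and one union bound. No empirical process theory is needed. The original supremum argument would also handle other data-dependent laws for the radius, whereas ours uses the form of (H1) and (H2). On the other hand, our argument never uses the nesting of balls, so it applies unchanged when the indicators are replaced by fixed jointly measurable features with values in $[0,1]$.

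## REFERENCES

Anonymous. Nonparametric multiple change-point detection for random objects. Submission to ICLR 2027, 2026.

Sylvain Arlot, Alain Celisse, and Zaid Harchaoui. A kernel multiple change-point algorithm via model selection. *Journal of Machine Learning Research*, 20(162):1–56, 2019.

Lucien Birgé and Pascal Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3(3):203–268, 2001.

Paromita Dubey and Minxing Zheng. Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025, 2026.

Paromita Dubey, Yaqing Chen, and Hans-Georg Müller. Metric statistics: Exploration and inference for random objects with distance profiles. *The Annals of Statistics*, 52(2):757–792, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

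Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

François Laviolette and Mario Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *Journal of Machine Learning Research*, 8:1461–1487, 2007.

Émilie Lebarbier. Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing*, 85(4):717–736, 2005.

Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

## A PROOFS

We use Hoeffding's lemma (Hoeffding, 1963): *if $\xi$ has mean zero and takes values in an interval of length one, then $\mathbb Ee^{h\xi}\le e^{h^2/8}$ for all real $h$.*

Throughout, set
$$\lambda=\frac85,\qquad \delta=\begin{cases}0&\text{under (H1)},\\ 3+\frac54\log n&\text{under (H2)}.\end{cases}$$
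For a configuration $T$, define
$$Q_T(w,t)=\sum_{J\in\mathcal J(T)}\frac1{|J|}\Big(\sum_{i\in J}\varepsilon_i(w,t)\Big)^2,\qquad\text{so that}\qquad\|\Pi_T\varepsilon\|^2=\int Q_T\,dH .$$

### A.1 Exponential Moments

**Lemma 1** *Fix a configuration $T$ and a set $I\subseteq\{1,\dots,n\}$. If the point $(W,\tau)\in\Omega\times[0,\infty)$ is a measurable function of $(X_i)_{i\in I}$, then*
$$\mathbb E\,e^{\lambda Q_T(W,\tau)}\le e^{\lambda|I|}\,5^{(|T|+1)/2}.$$

*Proof.* Write $\xi_i=\varepsilon_i(W,\tau)$, so that $|\xi_i|\le1$. For each segment $J$, put
$$Z_J=|J\setminus I|^{-1/2}\sum_{i\in J\setminus I}\xi_i,$$
with $Z_J=0$ if $J\subseteq I$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in J}\xi_i\Big)^2=\Big(\sum_{i\in J\cap I}\xi_i+|J\setminus I|^{1/2}Z_J\Big)^2\le|J|\Big(\sum_{i\in J\cap I}\xi_i^2+Z_J^2\Big).$$
Hence $Q_T(W,\tau)\le|I|+\sum_JZ_J^2$.

Let $\mathbb E_I$ denote expectation conditional on $(X_i)_{i\in I}$. This conditioning fixes $(W,\tau)$. The $\xi_i$ with $i\notin I$ are then independent and centered, and each lies in an interval of length one. Thus the $Z_J$ are conditionally independent, and Hoeffding's lemma gives $\mathbb E_Ie^{hZ_J}\le e^{h^2/8}$ for all real $h$. With $g$ an independent standard normal variable, Tonelli's theorem yields
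$$\mathbb E_I\,e^{\lambda Z_J^2}=\mathbb E_I\,e^{\sqrt{2\lambda}\,gZ_J}\le\mathbb E\,e^{\lambda g^2/4}=(1-\lambda/2)^{-1/2}=\sqrt5 .$$
Multiply over the $|T|+1$ segments and take expectations. ∎

**Lemma 2** *Under either scheme, every fixed configuration $T$ satisfies*
$$\mathbb E\,e^{\lambda\|\Pi_T\varepsilon\|^2}\le e^{\lambda(2+\delta)}\,5^{(|T|+1)/2}.$$

**Remark 3** *Under (H2), we do not condition on which pairs attain $t_{\min}$ and $t_{\max}$, since that would destroy independence. We first bound the integral, for every sample, by a sum over all pairs. Lemma 1 is then applied only to deterministic index sets.*

*Proof.* Let $f=e^{\lambda Q_T}$. Since $H$ is a probability measure, Jensen's inequality gives $e^{\lambda\|\Pi_T\varepsilon\|^2}\le\int f\,dH$.

Under (H1), this integral is the average of the terms $f(X_m,D_{mr})$. Apply Lemma 1 to each term with $I=\{m,r\}$.

Under (H2), we have $t_{\min}\le D_{12}\le t_{\max}$. Therefore $U[t_{\min},t_{\max}]$ is a convex combination of $U[D_{12},t_{\min}]$ and $U[D_{12},t_{\max}]$. Each of these two measures has the form $U[D_{12},D_{ij}]$ for some $i<j$, so
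$$U[t_{\min},t_{\max}]\le\sum_{i<j}U[D_{12},D_{ij}]$$
as measures. It follows that
$$\int f\,dH\le\frac1n\sum_{m=1}^n\sum_{i<j}\int_0^1f\big(X_m,\,(1-s)D_{12}+sD_{ij}\big)\,ds .$$
For fixed $m,i,j,s$, apply Lemma 1 with $I=\{1,2,m,i,j\}$. By Tonelli's theorem, the right side has expectation at most $n^2e^{5\lambda}\,5^{(|T|+1)/2}$. Finally, $n^2e^{5\lambda}=e^{\lambda(2+\delta)}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.**

*Step 1: the event.* Let $q=\sqrt5/\gamma_1$, so that $1-q=e^\lambda/\gamma_1$. Define the weights
$$\pi(T)=\frac{(1-q)\,q^{|T|}}{\binom{n-1}{|T|}}=e^{\lambda}\,5^{|T|/2}\,e^{-\lambda\mathfrak c_1(T)},$$
where the second equality follows from (1). There are $\binom{n-1}K$ configurations of size $K$, so $\sum_T\pi(T)\le1$ and $\sum_{T\ne\emptyset}\pi(T)\le q$.

Fix $T$ and $T'$. By Lemma 2 for $T\cup T'$, the bound $|T\cup T'|\le|T|+|T'|$ and Markov's inequality,
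$$\|\Pi_{T\cup T'}\varepsilon\|^2\le\mathfrak c_1(T)+\mathfrak c_1(T')+\delta+\tfrac58y\tag{4}$$
fails with probability at most $\sqrt5\,\pi(T)\pi(T')e^{-y}$. Summing over all $T$ and all $T'\neq\emptyset$ gives at most
$$\sqrt5\,q\,e^{-y}=\frac5{\gamma_1}\,e^{-y}<e^{-y}.$$
Inequality (4) is symmetric in $T$ and $T'$, and of two distinct configurations at least one is nonempty. So, with probability at least $1-e^{-y}$, (4) holds for all $T\ne T'$. This event does not involve $\mathcal P$ or $\mathfrak p$. The rest of the proof takes place on it and is deterministic.

*Step 2: absorbing $\delta$.* We claim that
$$\|\Pi_{T\cup T'}\varepsilon\|^2\le\mathfrak c(T)+\mathfrak c(T')+\mathfrak ay\qquad\text{for all }T\ne T'.\tag{5}$$
Under (H1) this is (4).

Under (H2), we may assume $T'\ne\emptyset$. Since $\gamma_2>e^{10/3}>\gamma_1$, we have $\mathfrak c_1\le\mathfrak c_2/3$ and $\mathfrak c_2(T)\ge20/3$. Also $\mathfrak c_2(T')\ge2\log n$, because the expression in braces in (1) is at least $2(n-1)$ if $1\le|T'|\le n-2$, and at least $2^n$ if $|T'|=n-1$. Therefore
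$$(\mathfrak c_2-\mathfrak c_1)(T)+(\mathfrak c_2-\mathfrak c_1)(T')\ge\frac23\Big(\frac{20}3+2\log n\Big)\ge3+\frac54\log n=\delta .$$
As $5/8\le2$, (4) implies (5).

*Step 3: the least squares comparison.* Fix $T\in\mathcal P$ and write
$$u=\widehat\mu_{\widehat T}-\mu^\star,\qquad v=\widehat\mu_T-\mu^\star,\qquad B=\mathfrak c(T)+\mathfrak c(\widehat T)+\mathfrak ay .$$
The definition of $\widehat T$ gives $\|\varepsilon-u\|^2+n\mathfrak p(\widehat T)\le\|\varepsilon-v\|^2+n\mathfrak p(T)$, that is,
$$\|u\|^2\le\|v\|^2+2\langle\varepsilon,u-v\rangle+n\mathfrak p(T)-n\mathfrak p(\widehat T).\tag{6}$$

If $\widehat T=T$, then $u-v=0$. Otherwise (5) applies, and $u-v=\widehat\mu_{\widehat T}-\widehat\mu_T$ is constant on the segments of $T\cup\widehat T$, so that $\langle\varepsilon,u-v\rangle=\langle\Pi_{T\cup\widehat T}\,\varepsilon,u-v\rangle$. In both cases,
$$2\langle\varepsilon,u-v\rangle\le2\sqrt B\,(\|u\|+\|v\|)\le\Big(\tfrac13\|u\|^2+3B\Big)+\big(\|v\|^2+B\big).$$
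Insert this in (6) and use $4\mathfrak c(\widehat T)-n\mathfrak p(\widehat T)\le n\mathfrak b$ to obtain
$$\tfrac23\|u\|^2\le2\|v\|^2+n\mathfrak p(T)+4\mathfrak c(T)+n\mathfrak b+4\mathfrak ay .$$
Multiplying by $3/(2n)$ and minimizing over $T\in\mathcal P$ proves (2). If $\mathfrak p\ge4\mathfrak c/n$ on $\mathcal P$, then $\mathfrak b=0$ and $6\mathfrak c(T)/n\le\frac32\mathfrak p(T)$, which gives (3). ∎

**Proof of Corollary 1.** Run Step 3 with (4) in place of (5). This replaces $\mathfrak c$ by $\mathfrak c_1$, including in $\mathfrak b$, and replaces $\mathfrak ay$ by $\delta+5y/8$. The remainder in (3) becomes $6(\delta+5y/8)/n=(15y+30\log n+72)/(4n)$. ∎
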